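\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rr}{\mathbb{R}}

\title{Short proofs and corrected conditions for maximal and minimal allocations in subset learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only some weights of a neural network can be trained, their location determines what the network can express. Schlisselberg and Darshan gave row and column conditions under which a linear recurrent student matches a teacher with probability zero or one. We give a one-paragraph proof of their probability-zero theorem for the recurrent weights, in a stronger form. We reduce their probability-one theorem to a single determinant by a change of variables. The reduction shows that this second theorem is false as printed, so it cannot be proved in its stated generality. We prove its column half for generic samples. We prove its row half under a divisibility condition, which holds for all scalar-input networks and in all of their recurrent experiments. The same methods prove their decoder theorem and the necessary conditions for encoders and feed-forward layers. Explicit examples show that the latter conditions are not sufficient.
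\end{abstract}

\section{Introduction}

A learning system rarely has to change all of its connections. Plasticity in a neural circuit may be confined to a few synapses, and a large artificial network is often adapted through a small part of its weights. Does it matter where these weights are placed?

Schlisselberg and Darshan \cite{SD} made this question precise by giving a student exactly as many learnable weights as there are numbers to fit. Their central result, which we take as the main theorem, concerns the recurrent matrix of a linear recurrent network (LRNN) with $b$ inputs, $d$ outputs and $T$ steps, trained on $m$ samples. It has two parts.
\begin{itemize}
\item \cite[Theorem 3.4]{SD}: more than $Tb$ learnable weights in a row, or more than $Td$ in a column, force the probability of matching the teacher to be $0$.
\item \cite[Theorem 3.5]{SD}: exactly $Tb$ learnable weights in every row that is used, or exactly $Td$ in every column that is used, force it to be $1$.
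\end{itemize}
Here we look for the shortest route to these statements, and in doing so find that the second one needs further hypotheses.

\subsection{Our contribution}

Our theorems carry the same numbers as their counterparts in \cite{SD}.
\begin{itemize}
\item We prove the first part in full, and improve the row threshold from $Tb$ to $T\min(b,m)$ (Theorem~\ref{thm:min}). The improvement already refutes the row half of the second part when $m<b$.
\item We give an exact test for all allocations in the second part (Lemma~\ref{lem:linear}). One substitution in this test proves the column half for generic samples, and another proves the row half for $m=Tb$. A short construction extends the row half to every $m\ge b$ that is a multiple of $b$ or a divisor of $Tb$ (Theorem~\ref{thm:max}).
\item We prove the decoder theorem, and the minimality claims for the encoder and for a feed-forward layer. We refute the converse claims for those two layers and give valid replacements (Theorems~\ref{thm:dec}, \ref{thm:enc} and~\ref{thm:ff}).
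\end{itemize}
Beyond linear algebra and Fubini's theorem, the proofs use only two textbook facts about null sets, stated in Appendix~\ref{app:prelim}. No result of \cite{SD} is used.

\subsection{Related work}

\paragraph{Theory on subset learning.}
The only earlier argument for these statements that we know is that of \cite{SD}. It introduces $nTb$ or $nTd$ auxiliary unknowns, where $n$ is the hidden size. For minimality it passes to a smaller allocation and appeals to a theorem on overdetermined random polynomial systems. For maximality it computes ranks of Kronecker products. We keep its idea of solving first for the dynamics and then for the weights, but we need only $dm$ unknowns, and none for minimality. Two of its steps are not justified: it inverts matrices that depend on the solution, and it adds the ranks of two linear systems without showing that they are independent. The second step fails in our counterexamples.

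\paragraph{Feedback networks and control.}
Prescribing the signal in a feedback loop, and afterwards fitting weights that produce it, is the open-loop method of reservoir computing \cite{JH,MO}. Establishing a generic property from one special system is standard in structural control \cite{Lin}. Bounding expressivity by the rank of a Jacobian is also standard; see \cite{Vu} for a recent use. Lemma~\ref{lem:chains} is a special case of Rosenbrock's control structure theorem \cite{Ros}. We prove it directly, with a cutting rule like McNaughton's wrap-around rule \cite{McN}.

\paragraph{Tensor products of generic vectors.}
Learning one feed-forward layer leads to the question of which products $a_ic_j^\top$ of generic vectors are independent. This is the tensor matroid, studied by Brakensiek et al.\ \cite{BDGGL}. It is known to have dependencies that row and column counts do not detect \cite[Example 1.4]{BDGGL}. Our feed-forward counterexample is an instance of this known phenomenon, and our encoder counterexample extends it to $T$ steps.

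\section{Settings and definitions}\label{sec:settings}

The columns of a matrix $X$ are $m$ samples, and $Y\in\rr^{d\times m}$ holds the outputs of a teacher on them. The student has the architecture of the teacher. We use the terminology of \cite{SD}.

\begin{definition}
An \emph{allocation} $\A$ is a set of $dm$ student weights, called learnable. The other weights are constant, and are drawn at random. A \emph{realization} is a choice of values for the learnable weights.
\end{definition}

\begin{definition}
The \emph{match probability} $MP(\A)$ is the probability that some realization has output $Y$ on $X$. The allocation is \emph{minimal} if $MP(\A)=0$ and \emph{maximal} if $MP(\A)=1$.
\end{definition}

\textbf{Assumptions.} The constant weights have a joint density and are independent of $(X,Y)$. This includes the Gaussian weights of \cite{SD}. Almost surely $X$ has rank $m$. For the teacher, either of the following suffices:
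\begin{enumerate}
\item[(a)] $Y$ has rank $m$ almost surely;
\item[(b)] the teacher's weights have a joint density and are independent of $X$.
\end{enumerate}
Option (a) is the assumption stated in \cite{SD}. Option (b) also allows $m>d$, as in the experiments there.

Some statements ask in addition that $X$ be \emph{generic}, meaning that each nonzero polynomial in its entries is almost surely nonzero. This holds if $X$ has a density, or independent entries without atoms. For square $X$ the requirement can be omitted: replacing $(X,Y)$ by $(XG,YG)$, with $G$ an independent square Gaussian matrix, gives $X$ a density and preserves all matches.

\subsection{Warm up: A single step}

Take one step and one sample, so that $y=DWBx$, and let $b=d=2$. Place both learnable weights in row $i$ of $W$. This row then has exactly $Tb=2$ learnable weights. Yet changing them moves $y$ only in the direction $De_i$, and a line almost surely misses the target in $\rr^2$. The allocation is therefore minimal, although \cite[Theorem 3.5]{SD} declares it maximal. Counting unknowns is not enough: we must check that they move the output in independent directions.

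\section{Linear RNN model}

An LRNN has an encoder $B\in\rr^{n\times b}$, recurrent connections $W\in\rr^{n\times n}$ and a decoder $D\in\rr^{d\times n}$. As in \cite{SD}, $Tb\le n$ and $Td\le n$. We number the inputs backwards in time, so that the output is
\begin{equation}\label{eq:out}
\sum_{t=1}^T DW^tBX_t,\qquad X_t\in\rr^{b\times m}.
\end{equation}
The matrix $X\in\rr^{Tb\times m}$ stacks $X_1,\dots,X_T$. In particular, $m\le Tb$. The proofs for this section are in Appendix~\ref{app:rnn}.

\subsection{Learning the decoder}

Each row of $D$ solves its own linear system, and the original statement holds unchanged.

\begin{theorem}\label{thm:dec}
An allocation in $D$ is maximal if it has $m$ weights in each row, and minimal otherwise.
\end{theorem}

\subsection{Learning the encoder}

The output is also linear in $B$. According to \cite[Theorem 3.2]{SD}, the two bounds below characterize maximality. Only one direction is true in general.

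\begin{theorem}\label{thm:enc}
Call an allocation in $B$ \emph{admissible} if it has at most $Tm$ weights in each row and at most $Td$ in each column.
\begin{enumerate}
\item An allocation that is not admissible is minimal.
\item For generic $X$, an admissible allocation is maximal if the number of its weights in each column is a multiple of $d$.
\item For every $T$, there are networks with an admissible allocation that is minimal.
\end{enumerate}
\end{theorem}

The divisibility in part 2 is automatic if $m=Tb$, $b=1$ or $d=1$. In those cases we recover the original characterization.

\subsection{Learning the recurrent connections}

Now the output has degree $T$ in the learnable weights. It becomes affine if we take as unknowns the signals that pass through the learnable rows or columns.

Suppose that $\A$ uses $k$ rows. Let $E\in\rr^{n\times k}$ consist of the corresponding unit vectors, and let $P$ be $W$ with these rows set to zero. Thus $P$ contains no learnable weight. For $U=[U_1\ \cdots\ U_T]$ with $U_s\in\rr^{k\times b}$, put
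\begin{equation}\label{eq:row}
\Lambda(U)=\sum_{1\le s\le t\le T}DP^{t-s}E\,U_sX_t .
\end{equation}
If we consider instead the $k$ columns used by $\A$, we let $E$ consist of their unit vectors and obtain $P$ by setting them to zero. We then take $U_s\in\rr^{d\times k}$ and put
\begin{equation}\label{eq:col}
\Lambda(U)=\sum_{1\le s\le t\le T}U_s\,E^\top P^{t-s}BX_t .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $X$ be generic. Suppose that $\A$ has exactly $Tb$ weights in each row it uses, or exactly $Td$ in each column it uses, and define $\Lambda$ by \eqref{eq:row} or \eqref{eq:col} respectively. If $\Lambda$ is invertible for at least one value of $(P,B,D,X)$, then $\A$ is maximal. Otherwise it is minimal.
\end{lemma}

In both cases $U$ has $dm$ entries, so $\Lambda$ is a square system.

Minimality needs no change of variables. A row of $W$ acts only through its inner products with the hidden states. If it has too many learnable weights, it can move without changing any of them.

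\begin{theorem}\label{thm:min}
An allocation in $W$ is minimal in each of the following cases:
\begin{enumerate}
\item It has more than $T\min(b,m)$ weights in some row.
\item It has more than $Td$ weights in some column.
\end{enumerate}
\end{theorem}

For maximality, Lemma~\ref{lem:linear} lets us choose the network and the samples as we please.

\begin{theorem}\label{thm:max}
For generic $X$, an allocation in $W$ is maximal in each of the following cases:
\begin{enumerate}
\item It has exactly $Tb$ weights in each row it uses, $m\ge b$, and $b\mid m$ or $m\mid Tb$.
\item It has exactly $Td$ weights in each column it uses.
\end{enumerate}
\end{theorem}

The conditions on $m$ always hold if $b=1$ or $m=Tb$. None of the added hypotheses can simply be removed. The bound $m\ge b$ is necessary by Theorem~\ref{thm:min}. Appendix~\ref{app:examples} shows that the divisibility condition is necessary when $T=2$, and that independent but non-generic samples can defeat part 2.

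\section{Linear multi-layer feed-forward model}

Here the output is $W_L\cdots W_1X$, with $X\in\rr^{q\times m}$ and all hidden widths at least $\max(q,d)$. A single layer behaves like an encoder with $T=1$. In particular, the row and column bounds of \cite[Theorem 4.1]{SD} are necessary, but even together they are not sufficient.

\begin{theorem}\label{thm:ff}
Let $\A$ be an allocation in one layer $W_l$ with $l<L$.
\begin{enumerate}
\item If $\A$ has more than $m$ weights in a row, or more than $d$ in a column, it is minimal.
\item Let $X$ be generic. If there are vectors $a_i\in\rr^d$ and $c_j\in\rr^m$ such that the matrices $a_ic_j^\top$, $(i,j)\in\A$, form a basis, then $\A$ is maximal. Otherwise it is minimal.
\item For $d=m=2$, the allocation $\{(1,2),(1,3),(2,1),(3,1)\}$ is minimal.
\end{enumerate}
\end{theorem}

\section{Discussion}

Two observations account for the results on recurrent weights. An overloaded row or column always has a direction that the output cannot see. When the rows or columns are exactly full, the signals through them serve as coordinates, and the output is affine in these coordinates. Both arguments are exact at every permitted width.

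The recurrent example and experiments of \cite{SD} have $m=Tb$, where their recurrent theorems hold as printed, so our corrections do not affect them. Some limitations remain. For $T\ge3$ and $m>b$ outside the divisibility condition, Lemma~\ref{lem:linear} decides the row case by a determinant, but we do not give a closed-form answer. Nor do we give a combinatorial description of all maximal encoder or feed-forward allocations. By Theorem~\ref{thm:ff}, the latter would amount to describing the bases of the tensor matroid.

\begin{thebibliography}{9}
\bibitem{BDGGL} J. Brakensiek, M. Dhar, J. Gao, S. Gopi and M. Larson. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. \emph{Combinatorica} 46, 2026. arXiv:2405.00778.
\bibitem{JH} H. Jaeger and H. Haas. Harnessing nonlinearity: predicting chaotic systems and saving energy in wireless communication. \emph{Science} 304, 2004.
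\bibitem{Lin} C.-T. Lin. Structural controllability. \emph{IEEE Transactions on Automatic Control} 19, 1974.
\bibitem{MO} F. Mastrogiuseppe and S. Ostojic. A geometrical analysis of global stability in trained feedback networks. \emph{Neural Computation} 31, 2019. arXiv:1809.02386.
\bibitem{McN} R. McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science} 6, 1959.
\bibitem{Ros} H. H. Rosenbrock. \emph{State-Space and Multivariable Theory}. Nelson, 1970.
\bibitem{Sard} A. Sard. The measure of the critical values of differentiable maps. \emph{Bulletin of the American Mathematical Society} 48, 1942.
\bibitem{SD} O. Schlisselberg and R. Darshan. The impact of allocation strategies in subset learning on the expressive power of neural networks. \emph{ICLR}, 2025. arXiv:2502.06300.
\bibitem{Vu} T.-S. Vu, H.-G. Nguyen, Q.-B. Nguyen, S. Keoalounxay and B.-V. Tran. Reciprocity can halve what a mechanical network can learn. arXiv:2609.04169, 2026.
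\end{thebibliography}

\appendix

\section{Preliminaries: Null Sets and Krylov Matrices}\label{app:prelim}

We use two standard facts.
\begin{itemize}
\item The zero set of a nonzero real polynomial is Lebesgue null. Hence, for generic $X$, a nonzero polynomial in $X$ and the constant weights is almost surely nonzero.
\item If a $C^1$ map $\rr^r\to\rr^r$ has a singular derivative at every point, its image is null. This is the equal-dimension case of Sard's theorem \cite{Sard}.
\end{itemize}
Write $K(W,B)=[B\ \ WB\ \cdots\ W^{T-1}B]\in\rr^{n\times Tb}$ for the Krylov matrix. The output \eqref{eq:out} equals $DWK(W,B)X$.

\begin{lemma}\label{lem:krylov}
Every matrix whose $Tb$ columns are distinct standard unit vectors has the form $K(W,B)$, and also the form $WK(W,B)$.
\end{lemma}
\begin{proof}
Split the columns into $T$ consecutive blocks of size $b$, and let $W$ be a permutation matrix that sends each block to the next, cyclically. Take $B$ to be the first block or the last block, respectively.
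\end{proof}

The next lemma disposes of the teacher.

\begin{lemma}\label{lem:density}
If the last layer $D$ is constant, we may assume that, given $X$, the constant weights and $Y$ have a joint density.
\end{lemma}
\begin{proof}
Under (a), replace $(D,Y)$ by $(GD,GY)$, where $G$ is an independent $d\times d$ Gaussian matrix. This preserves all matches. Condition on $(X,Y)$. Then $GY$ has a density because $Y$ has rank $m$, and given $G$ the new constant weights still have a density.

Under (b), $Y=D^*H^*$, where $D^*$ is the teacher's last layer and $H^*$ is its input. Some choice of the earlier layers makes them an injective map, by Lemma~\ref{lem:krylov} for an LRNN and by the width assumption for a feed-forward network. So $H^*$ has rank $m$ almost surely, and $Y$ has a density given $(X,H^*)$. The student's weights are independent of $(X,Y)$.
\end{proof}

Consequently, such an allocation is minimal if its set of attainable outputs is almost surely null. It is maximal if the complement of that set is almost surely null.

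\section{Linear RNN}\label{app:rnn}

\subsection{Learning the recurrent connections}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Fix any realization $W$. The output is $DWH_1$, where the hidden states are $H_T=BX_T$ and $H_t=WH_{t+1}+BX_t$. Their $Tm$ columns lie in the column space of $K(W,B)$, so they span a space of dimension at most $T\min(b,m)$. If row $i$ has more learnable weights than this, some $v\ne0$ supported on their positions is orthogonal to all these columns. Adding a multiple of $e_iv^\top$ to $W$ changes no product $WH_t$, and so preserves the output. If column $j$ has more than $Td$ learnable weights, some $u\ne0$ supported on their positions satisfies $DW^tu=0$ for $0\le t<T$. Adding a multiple of $ue_j^\top$ to $W$ preserves $DW,\dots,DW^T$, by induction, and again preserves the output. In either case, the polynomial map $\rr^{dm}\to\rr^{dm}$ from learnable weights to outputs is constant along a line through every point. Its derivative is everywhere singular, so its image is null.
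\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Consider rows. Write $W=P+EQ$, where $Q\in\rr^{k\times n}$ consists of the rows in use. Given $U$, define
\[
F_0=B,\qquad F_t=PF_{t-1}+EU_t,\qquad F=[F_0\ \cdots\ F_{T-1}].
\]
Induction on $t$ shows that the equations $QF=U$ and $QK(W,B)=U$ are equivalent, since each implies $F_t=W^tB$ for $0\le t\le T$. When they hold, the output is
\[
\sum_{t=1}^T DF_tX_t=\sum_{t=1}^T DP^tBX_t+\Lambda(U).
\]
Every $W$ satisfies them for some $U$, namely $QK(W,B)$. If $\Lambda$ is always singular, the attainable outputs therefore lie in a proper affine subspace, and $\A$ is minimal.

Otherwise $\det\Lambda$ is a nonzero polynomial, so $\Lambda$ is almost surely invertible. It then suffices to solve $QF=U$ for almost every $U$. Each row of this equation is a square linear system in the $Tb$ learnable weights of that row of $Q$. Its determinant is a $Tb\times Tb$ minor of $F$, which is a polynomial in $(P,B,U)$. We have just seen that every Krylov matrix occurs as $F$, so this polynomial is nonzero by Lemma~\ref{lem:krylov}. Thus, for almost every $(P,B)$, all $k$ systems are solvable for almost every $U$, and $\A$ is maximal.

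For columns, run the same argument with $(W^\top,D^\top,d)$ in place of $(W,B,b)$. After transposing back, the unknowns are $U_s=DW^sE$, and
\[
DW^t=DP^t+\sum_{s=1}^t U_sE^\top P^{t-s}.
\]
So the linear part of the output is \eqref{eq:col}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}, for columns and for rows with $m=Tb$]
Take $P=0$ in Lemma~\ref{lem:linear}. For rows with $m=Tb$ we have $k=d$. The choice $D=E^\top$, $X=I$ gives $\Lambda(U)=U$.

For columns we have $Tk=m\le Tb$, so $k\le b$. Take $B=[E\ \ 0]$, and choose $X$ so that the first $k$ rows of $X_1,\dots,X_T$ stack to $I_m$. Again $\Lambda(U)=U$.
\end{proof}

\subsubsection{Rows with fewer samples}

The remaining cases need a different choice of network. Let $S=\rr[z]/(z^T)$. Bases and spans below are over $\rr$.

\begin{lemma}\label{lem:chains}
If $\mu\le T$ is a positive integer and $d\mu=Tk$, there are $g_1,\dots,g_d\in S^k$ such that the vectors $z^jg_i$, with $0\le j<\mu$ and $1\le i\le d$, form a basis of $S^k$.
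\end{lemma}
\begin{proof}
Take $g_c=e_c$ for $c\le k$. These account for the span $V$ of the monomials $z^pe_c$ with $p<\mu$. Order the other $k(T-\mu)=(d-k)\mu$ monomials first by $c$ and then by $p$, and cut the list into $d-k$ runs of length $\mu$. For a run $w_0,\dots,w_{\mu-1}$, lower the exponent of each $w_j$ by $j$, and let $g$ be the sum of the distinct monomials obtained. It has one term for each coordinate $c$ met by the run.

In $z^jg$, the term in the coordinate of $w_j$ equals $w_j$. An earlier coordinate has exponent $T-1$ at a position before $j$ in the run, so its term vanishes. A later coordinate has exponent $\mu$ at a position after $j$, so its term lies in $V$. Hence $z^jg\equiv w_j\pmod V$, and the runs supply the remaining $g_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}, for the remaining row cases]
Here $Tbk=dm$, so $k\le d$ and $Tk\le n$. The matrices $G_j=DP^jE$, $0\le j<T$, can therefore be prescribed freely. Indeed, take disjoint blocks $E_0=E,E_1,\dots,E_{T-1}$ of $k$ unit vectors. Let $P$ send $E_j$ to $E_{j+1}$ for $j<T-1$ and all other unit vectors to zero, and set $DE_j=G_j$. The rows of $P$ indexed by $E$ vanish, as required.

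Let $g_1,\dots,g_d\in S^k$ be the transposed rows of $\sum_jG_jz^j$, and let $x_1,\dots,x_m\in S^b$ be the columns of $\sum_tX_tz^{T-t}$. These vectors can be chosen arbitrarily. By \eqref{eq:row}, the coefficient of $(U_s)_{pq}$ in $\Lambda(U)_{ia}$ is the coefficient of $z^{T-s}$ in $(g_ix_a^\top)_{pq}$. Thus $\Lambda$ is invertible exactly when the $dm$ products $g_ix_a^\top$ form a basis of $S^{k\times b}$.

If $m=\mu b$, take the $g_i$ from Lemma~\ref{lem:chains}, and let the $x_a$ be the monomials $z^je_q$ with $0\le j<\mu$ and $1\le q\le b$. The products then give a basis in each of the $b$ columns. If $m\ge b$ divides $Tb$, then $d/k=Tb/m$ is an integer at most $T$. The same choice works with $(g,d,k)$ and $(x,m,b)$ exchanged.
\end{proof}

\subsubsection{Examples in small models}\label{app:examples}

\paragraph{Divisibility cannot be dropped.}
Let $T=2$ and $b<m<2b$, let $X$ be generic, and let $\A$ have $2b$ weights in each of $k$ rows. One instance is $(b,m,d,k)=(2,3,4,3)$. Since $m<2b$, there are row vectors $v_1,v_2$, not both zero, with $v_1X_1+v_2X_2=0$. Almost surely $X_2$ has rank $b$, so $v_1\ne0$. Since $2k=dm/b>d$, there are $a,a'\in\rr^k$, not both zero, with $DPEa+DEa'=0$. Put $U_1=av_1$ and $U_2=av_2+a'v_1$. Then $U\ne0$, but
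\[
\Lambda(U)=DEa\,(v_1X_1+v_2X_2)+(DPEa+DEa')\,v_1X_2=0 .
\]
So $\det\Lambda$ vanishes identically, and $\A$ is minimal.

\paragraph{Genericity cannot be dropped.}
Let $T=b=d=m=2$, with $X_1$ Gaussian and $X_2=0$. The samples are linearly independent, and so are the outputs of a Gaussian teacher. Put all $Td=4$ learnable weights in column $j$. The output $DWBX_1$ can change only by matrices $(Du)(e_j^\top BX_1)$, which span at most two of the four dimensions. The allocation is minimal.

\subsection{Learning the encoder}

\begin{proof}[Proof of Theorem~\ref{thm:enc}]
The map from learnable weights to outputs is an affine map $\rr^{dm}\to\rr^{dm}$. Its image is null whenever it is not bijective.

1. If row $i$ has more than $Tm$ learnable weights, some $v\ne0$ supported on their positions has $v^\top X_t=0$ for all $t$. If column $j$ has more than $Td$, some $u\ne0$ supported on their positions has $DW^tu=0$ for $1\le t\le T$. Adding $e_iv^\top$ or $ue_j^\top$, respectively, to $B$ preserves the output.

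2. We show that the determinant of the linear part is a nonzero polynomial. Let column $j$ have $c_jd$ learnable weights, so that $c_j\le T$ and $\sum_jc_j=m$. For each pair $(j,t)$ with $1\le t\le c_j$, take a sample equal to $e_j$ in block $t$ and zero elsewhere. Its output is $DW^tBe_j$. The system is now block diagonal, and block $j$ is a maximal square submatrix of the stack of $DW,\dots,DW^{c_j}$. By Lemma~\ref{lem:krylov}, transposed and with $c_j$ steps, the determinant of each block is a nonzero polynomial in $(D,W)$. So is their product.

3. Take $d=m=2T$, $b=2T^2+1$ and $n\ge Tb$. Allocate the entries $(1,j)$ and $(j,1)$ for $2\le j\le b$. There are $4T^2=dm$ of them, and the allocation is admissible. Since $T<d$ and $T<m$, there are nonzero $a\in\rr^d$ and $c\in\rr^m$ with
\[
a^\top DW^te_1=0,\qquad e_1^\top X_tc=0\qquad(1\le t\le T).
\]
Then $\sum_t(a^\top DW^t)B(X_tc)$ involves neither the first row nor the first column of $B$. A nonzero linear function of the output is thus the same for all realizations.
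\end{proof}

\subsection{Learning the decoder}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Condition on $X$ and write the output as $DH$, with $H=WK(W,B)X$. By Lemma~\ref{lem:krylov}, a suitable $(W,B)$ copies $m$ independent rows of $X$ to any $m$ prescribed rows of $H$. Hence, almost surely, every $m$ rows of $H$ are independent. A row of $D$ with $m$ learnable weights can then match any target.

If the counts are not all $m$, some row of $D$ has fewer. Choose a constant weight in that row. The row of $H$ that it multiplies lies outside the span of those multiplied by the learnable weights. Given $Y$ and the other constant weights, at most one value of the chosen weight allows a match. This has probability zero.
\end{proof}

\section{Linear feed-forward}

\begin{proof}[Proof of Theorem~\ref{thm:ff}]
Write the output as $AW_lC$, with $A=W_L\cdots W_{l+1}$ and $C=W_{l-1}\cdots W_1X$. Parts 1 and 3 follow from the arguments for parts 1 and 3 of Theorem~\ref{thm:enc}, with $T=1$ and with $(A,W_l,C)$ in place of $(DW,B,X_1)$.

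For part 2, the coefficient of the weight $(i,j)$ is $a_ic_j^\top$, where $a_i$ is column $i$ of $A$ and $c_j^\top$ is row $j$ of $C$. The hidden widths are at least $\max(q,d)$ and $q\ge m$, so $(A,C)$ takes every value as $X$ and the other layers vary. The determinant of the system is therefore a nonzero polynomial exactly when the stated basis exists. In that case the system is almost surely invertible. Otherwise its image is always null.
\end{proof}

\end{document}
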